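# Causal Transport Robust Decision Rules: An Equivalent Kernel and a Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

We determine what a distributionally robust model with side information prescribes when it is optimized over all measurable decision rules. For the causal transport model of Yang, Zhang, Chen, Gao and Hu with quadratic transport cost, every optimal rule equals an explicit kernel rule, up to a remainder that we bound uniformly in the covariate. The kernel is the Green function of an elliptic operator built from the curvature of the expected cost and the covariance of the cost gradient. The result allows vector decisions and nonsmooth convex costs. With at most three covariates, it yields a central limit theorem for the prescribed decision and the exact leading term of the out-of-sample regret. With two covariates, that term is $m\lambda/(4\pi K)$ for every admissible cost and distribution, where $m$ is the decision dimension, $\lambda$ the transport multiplier and $K$ the number of observed covariate values.

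*Key words:* Distributionally robust optimization; causal transport; equivalent kernel; central limit theorem; stochastic homogenization

## 1. Introduction

A decision maker who sees a covariate $X$ before paying a random cost would like to solve

$$\min_{f:\mathcal X\to\mathcal D}\ \mathbb E[\Psi(f(X),Z)].\tag{1}$$

Suppose that the data consist of $K$ covariate values $\widehat x_k$, with $n$ outcomes recorded at each. Yang, Zhang, Chen, Gao and Hu [19] replace (1) by

$$\min_{f:\mathcal X\to\mathcal D}\ \sup_{\mathbb P:\ \mathsf C(\widehat{\mathbb P},\mathbb P)\le\rho}\mathbb E_{\mathbb P}[\Psi(f(X),Z)],\tag{2}$$

where $\widehat{\mathbb P}$ is the empirical distribution and $\mathsf C$ is a causal transport distance. Causality forces all outcomes recorded at one covariate value to move together. They derive the dual of (2), describe its optimal rules for scalar decisions and transport order one, and close by asking for performance guarantees.

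Problem (2) has no hypothesis class, no bandwidth and no smoothness penalty, and it usually has many solutions. It is therefore unclear what these solutions do at a new covariate value. We answer this question for transport order two.

### 1.1. Discussion on Some Existing Approaches

Write $\varphi_k(w)$ for the average cost of decision $w$ over the outcomes at $\widehat x_k$, and $\lambda$ for the multiplier of the transport constraint. The usual way to interpret a transport-robust model is to expand it as a gradient penalty.

**Example 1 (The gradient penalty is degenerate).** For a fixed smooth rule and a smooth cost, expansion in $1/\lambda$ gives

$$\frac1K\sum_k\Big[\varphi_k(f(\widehat x_k))+\frac1{4\lambda}\big|\nabla f(\widehat x_k)^\top\nabla\varphi_k(f(\widehat x_k))\big|^2\Big].$$

Any rule that is constant near each $\widehat x_k$ and minimizes $\varphi_k$ there minimizes this expression. The expansion thus predicts no smoothing. ♣

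Another approach is to compare the empirical and population objectives uniformly over rules. But a rule can lower the empirical objective by about $\lambda K^{-2/d}$ by fitting noise at the scale of the sample spacing (see the proof of Proposition 1). For $d=3$ covariates, this is polynomially larger than the regret that we compute below. We therefore work with the optimality conditions.

### 1.2. Our Contributions

(I) We show that every optimal rule is uniformly close to one explicit kernel rule, and we bound the remainder in every dimension (Section 3).

(II) For $d\le3$, we derive the limit distribution of the decision and the exact leading term of the regret. For $d\ge5$, we show that the corresponding regret formula fails (Section 4).

(III) The main tool is an identity that relates the adversary's average displacement to the slope of the optimal rule, although that rule may be discontinuous and depends on the whole sample (Appendix EC.3).

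### 1.3. Related Literature

*On guarantees for transport-robust models.* Blanchet, Murthy and Si [6] prove limit laws for finite-dimensional decisions. Expansions in a small radius appear in [4, 11], and for causal or adapted balls in [14, 17]. Liu, Jiao, Wang and Huang [16] obtain nonparametric rates over norm-constrained neural networks. Zhang, Yang and Gao [21] relate the unrestricted order-one newsvendor rule to Lipschitz regularization, and Zhang and Wang [20] study an entropic version of (2) with parametric rules. We know of no limit law or exact regret constant for an unrestricted transport-robust rule, even when $n=1$, where (2) is a Wasserstein model.

*On kernel methods.* Kernel-weighted sample average approximation [3, 5] solves a separate problem at each covariate value. Our theorem links it to end-to-end robust optimization. The notion of an equivalent kernel comes from Silverman's work on smoothing splines [18]. Green, Balakrishnan and Tibshirani [13] meet the same critical dimension, four, for a linear estimator with an explicit graph Laplacian penalty.

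*On random matching and disordered systems.* Linearizing random transport problems to elliptic equations goes back to [8] and was made rigorous in [2]; see [10] for recent fluctuation results. We borrow heat-kernel smoothing from [2] and the idea of an energy decay estimate from [12]. Exploiting a law-preserving deformation of the disorder is standard for random surfaces [9], and conditioning on the disorder outside a ball follows [1].

Section 2 sets up the model, Sections 3 and 4 state the results, and Section 5 concludes. Complete proofs follow the references.

## 2. Robust Decision Rules with Causal Transport Distance

**Notation.** The norm $|\cdot|$ is Euclidean. Constants $C,c>0$ depend only on $d,m$ and the constants $C_0,\varepsilon$ below, and $K$ is taken sufficiently large. We write $u\lesssim v$, or $u=\widetilde O(v)$, if $|u|\le C(\log K)^Cv$. A quantity is *negligible* if it is $O(K^{-j})$ for every $j$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

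### 2.1. Data and Cost

The covariates $\widehat x_1,\dots,\widehat x_K$ are independent copies of $X$. At each $\widehat x_k$ we independently draw a *group* $\omega_k=(\widehat z_{k1},\dots,\widehat z_{kn})$ of $n$ i.i.d. outcomes from the conditional law of $Z$. The group size $n\ge1$ may depend on $K$. Set

$$\varphi(w,\omega)=\frac1n\sum_{i=1}^n\Psi(w,z_i),\qquad \varphi_k=\varphi(\cdot,\omega_k),\qquad \Phi(w,x)=\mathbb E[\Psi(w,Z)\mid X=x].$$

**Assumption 1.** *The following hold for some $C_0\ge1$.*

(I) *$\mathcal X=[0,1]^d$, the outcome space is standard Borel, and $\mathcal D\subset\mathbb R^m$ is compact and convex with diameter at most $C_0$. Each $\Psi(\cdot,z)$ is convex and $C_0$-Lipschitz on $\mathbb R^m$, and $\Phi$ is finite.*

(II) *$X$ has a $C^1$ density $\mu$ with $C_0^{-1}\le\mu\le C_0$ and $|\nabla\mu|\le C_0$. The conditional law of $Z$ has a positive density $q(z\mid x)$ with respect to a fixed measure $\nu$. This density is $C^1$ in $x$, and $\mathbb E[|\nabla_x\log q|^2\mid X=x]\le C_0$.*

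(III) *$\Phi(\cdot,x)$ has a minimizer $f^\star(x)$ whose $C_0^{-1}$-neighborhood lies in $\mathcal D$. On these neighborhoods, $\nabla_w^2\Phi$ exists, is $C_0$-Lipschitz in $(w,x)$, and has eigenvalues in $[C_0^{-1},C_0]$.*

(IV) *$\Sigma(x):=\operatorname{Cov}(\nabla_w\Psi(f^\star(x),Z)\mid X=x)\succeq C_0^{-1}I$.*

Write $H(x)=\nabla_w^2\Phi(f^\star(x),x)$. Only the expected cost has to be smooth. A cost that is convex and Lipschitz on $\mathcal D$ can always be extended to satisfy (I).

**Example 2 (Feature-based newsvendor).** Let $\Psi(w,z)=c_o(w-z)_++c_u(z-w)_+$ with $c_o,c_u>0$. Conditions (III) and (IV) hold if the critical fractile is uniformly interior to $\mathcal D$ and the demand density is Lipschitz, bounded and bounded below near it. Then $H(x)=(c_o+c_u)\,q(f^\star(x)\mid x)$ and $\Sigma=c_oc_u$. ♣

### 2.2. Distributionally Robust Formulation

As in formulation (5) of [19], we let the adversary move covariates but not outcomes. For transport order two, Theorem 1 of [19] expresses the worst-case cost of $f$ as $\inf_{\lambda\ge0}\{\lambda\rho^2+J_\lambda(f)\}$, where

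$$J_\lambda(f)=\frac1K\sum_{k=1}^K\psi_f(\widehat x_k,\omega_k),\qquad \psi_f(x,\omega)=\sup_{y\in\mathcal X}\big\{\varphi(f(y),\omega)-\lambda|y-x|^2\big\}.\tag{3}$$

A *robust rule* is any minimizer of $J_\lambda$ over all measurable $f:\mathcal X\to\mathcal D$.

**Lemma 1 (Saddle Point).** *Robust rules exist. There are finitely many points $y_j\in\mathcal X$ and weights $\gamma_{jk}\ge0$ with $\sum_j\gamma_{jk}=1$ such that, for every robust rule $f$:*

(I) *$f(y_j)$ minimizes $\sum_k\gamma_{jk}\varphi_k$ over $\mathcal D$;*

(II) *$y_j$ attains the supremum in $\psi_f(\widehat x_k,\omega_k)$ whenever $\gamma_{jk}>0$.*

Every solution of (2) with $\rho>0$ is a robust rule for some $\lambda$. Conversely, by Lemma 1, every robust rule solves (2) with $\rho^2=K^{-1}\sum_{j,k}\gamma_{jk}|y_j-\widehat x_k|^2$. We index the model by a deterministic multiplier satisfying

$$K^{\varepsilon}\le\lambda\le K^{2/d-\varepsilon}/n\tag{4}$$

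for an arbitrary fixed $\varepsilon>0$.

## 3. Identifying the Optimal Decision Rule

Define

$$s=n^{-1/2},\quad a=K^{-1/d},\quad h=(n\lambda)^{-1/2},\quad \sigma=(nKh^d)^{-1/2},\quad \delta=s\,a^2/h^2,\quad M_*=h+\sigma+\delta.$$

Here $s$ is the noise level of a group and $a$ is the sample spacing. The number $h$ will be the bandwidth, $\sigma$ the standard error at that bandwidth, and $\delta$ the amplitude at which the rule fits individual groups. Condition (4) says that $a\ll h\ll s$, with polynomial gaps.

Let $\Theta_t(x,y)$ be the heat kernel of $\frac12\Delta$ on $\mathcal X$ with reflecting boundary. It is the Gaussian density with covariance $tI$, summed over all mirror images of $x$. Define the matrix-valued kernel

$$\mathcal K(x,y)=\int_{a^2/h^2}^\infty e^{-t\Sigma(x)^{-1}H(x)}\,\Sigma(x)^{-1}\,\Theta_{h^2t}(x,y)\,\mathrm dt.$$

With lower limit zero, this would be the Neumann Green function of $H(x)-\frac{h^2}2\Sigma(x)\Delta_y$. The positive lower limit smooths its singularity at the sample spacing. With $\xi_k=\nabla\varphi_k(f^\star(\widehat x_k))$, set

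$$\bar f(x)=f^\star(x)+\int_{\mathcal X}\mathcal K(x,y)H(x)\big(f^\star(y)-f^\star(x)\big)\mathrm dy-\frac1{K\mu(x)}\sum_{k=1}^K\mathcal K(x,\widehat x_k)\,\xi_k.\tag{5}$$

**Theorem 1 (Equivalent Kernel).** *Suppose that Assumption 1 and (4) hold. There is $\theta>0$, depending only on $d$ and $m$, such that w.o.p. $\sup_x|\bar f(x)-f^\star(x)|\lesssim M_*$ and every robust rule $f$ satisfies*

$$\sup_{x\in\mathcal X}|f(x)-\bar f(x)|\lesssim M_*\Big(\frac{M_*}s+\frac\delta{M_*}\Big)^{\theta}.$$

*In particular, if $d\le3$, the left side is at most $K^{-c}(h+\sigma)$.*

For scalar decisions, (5) has the form of the first-order expansion of kernel-weighted sample average approximation, with local bandwidth $h\sqrt{\Sigma(x)/(2H(x))}$. Away from the boundary and the singularity, the kernel is the Laplace kernel for $d=1$, the Bessel kernel $K_0$ for $d=2$, and the Yukawa kernel for $d=3$. The robust model thus averages more widely where the cost gradient is noisy or the expected cost is flat.

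*Proof Sketch.* Perturb the sample in two ways. First, move every group slightly, by an amount proportional to its cost gradient. Second, delete a few groups and insert a few fresh ones, at rates chosen so that the two perturbed samples have exactly the same law.

The old worst-case plan bounds the first perturbed value from below, in terms of the adversary's displacements. The old optimal rule bounds the second from above, in terms of the rule's slope. Concentration shows that the two values nearly agree. This identifies the average displacement and turns the first-order condition in Lemma 1(I) into an approximate elliptic equation. An energy estimate controls its nonlinear error, and solving the equation gives (5). See Appendices EC.2 and EC.3. □

**Remark 1 (The optimal region).** For transport order one, [19] finds a whole region of optimal rules and compares selections from it numerically. For order two and $d\le3$, Theorem 1 shows that the region has width $o(h+\sigma)$. Theorem 2 below holds for every selection, including the projection of an arbitrary policy onto the region. ◇

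**Remark 2 (Moving outcomes).** Allowing outcomes to move replaces $\Psi$ by $\sup_{z'}\{\Psi(w,z')-\lambda|z'-z|^2\}$. Theorem 1 applies whenever these costs satisfy Assumption 1 with a common $C_0$. In Example 2 with real outcomes, the change only shifts every robust rule by $(c_u-c_o)/(4\lambda)$, provided $\mathcal D$ is shifted likewise. ◇

## 4. Evaluating the Out-of-sample Performance

Let $\mathcal R(f)=\mathbb E[\Psi(f(X),Z)-\Psi(f^\star(X),Z)]$ be the regret on a fresh observation. Put

$$\Lambda=\Sigma^{-1/2}H\Sigma^{-1/2},\qquad c_d=(2\pi)^{-d/2}\,\Gamma(2-d/2).$$

**Theorem 2 (Limit Law and Exact Regret).** *Fix a problem satisfying Assumption 1 with $d\le3$. Let $K\to\infty$ with (4) and $nKh^{d+2}=O(1)$, and let $\widehat f$ be any measurable selection of robust rules.*

(I) *At every interior point $x$ where $f^\star$ is differentiable, and hence at almost every $x$,*

$$\sqrt{nKh^d}\,\big(\widehat f(x)-f^\star(x)\big)\ \Rightarrow\ \mathcal N\Big(0,\ \frac{c_d}{\mu(x)}\,\Sigma(x)^{-1/2}\Lambda(x)^{d/2-2}\Sigma(x)^{-1/2}\Big).$$

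*The limits at distinct points are independent.*

(II) *In probability,*

$$nKh^d\,\mathcal R(\widehat f)\ \to\ \frac{c_d}2\int_{\mathcal X}\operatorname{tr}\Lambda(x)^{d/2-1}\,\mathrm dx.$$

*In particular, for $d=2$,*

$$\mathcal R(\widehat f)=(1+o_{\mathbb P}(1))\,\frac{m\lambda}{4\pi K}.$$

For fixed $n$, the theorem includes $h=(nK)^{-1/(d+2)}$, the classical bandwidth for a Lipschitz target.

**Example 2 (revisited).** The robust order quantity is asymptotically normal around the conditional critical fractile, with variance

$$\frac{c_d\,(c_oc_u)^{1-d/2}}{nKh^d\,\mu(x)\,\big[(c_o+c_u)\,q(f^\star(x)\mid x)\big]^{2-d/2}}.$$

Consistent estimates of the two densities give asymptotic confidence intervals for the optimal order. ♣

Theorem 2 does not extend to high dimensions.

**Proposition 1 (Fitting Individual Groups).** *Suppose that Assumption 1 and (4) hold, $d\ge3$ and $nKh^{d+2}\le C_0$. Then w.o.p. every robust rule satisfies $\delta^2\lesssim\mathcal R(f)$. Since $\delta/\sigma=(h/a)^{d/2-2}$, it follows that $nKh^d\,\mathcal R(f)\to\infty$ when $d\ge5$.*

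## 5. Concluding Remarks

With quadratic transport cost and at most three covariates, robust optimization over all decision rules is asymptotically a kernel method, and the cost and the noise determine its kernel. We have not found the limit law for $d\ge4$, and we do not treat multipliers chosen from the data. Our proof uses both the quadratic cost and the fact that groups move as blocks. It therefore does not cover the order-one model used in the experiments of [19], or the non-causal model with $n>1$.

## References

[1] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130, 1990.

[2] L. Ambrosio, F. Stra, and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173, 2019.

[3] G.-Y. Ban and C. Rudin. The big data newsvendor: Practical insights from machine learning. *Operations Research*, 67, 2019.

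[4] D. Bartl, S. Drapeau, J. Obłój, and J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proceedings of the Royal Society A*, 477, 2021.

[5] D. Bertsimas and N. Kallus. From predictive to prescriptive analytics. *Management Science*, 66, 2020.

[6] J. Blanchet, K. Murthy, and N. Si. Confidence regions in Wasserstein distributionally robust estimation. *Biometrika*, 109, 2022.

[7] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[8] S. Caracciolo, C. Lucibello, G. Parisi, and G. Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. *Physical Review E*, 90, 2014.

[9] B. Dembin, D. Elboim, D. Hadas, and R. Peled. Minimal surfaces in random environment. arXiv:2401.06768, 2024.

[10] S. Feng and G. Mordant. Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597, 2026.

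[11] R. Gao, X. Chen, and A. J. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. *Operations Research*, 72, 2024.

[12] M. Goldman, M. Huesmann, and F. Otto. Quantitative linearization results for the Monge–Ampère equation. *Communications on Pure and Applied Mathematics*, 74, 2021.

[13] A. Green, S. Balakrishnan, and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529, 2021.

[14] Y. Jiang and J. Obłój. Sensitivity of causal distributionally robust optimization. arXiv:2408.17109, 2024.

[15] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101, 2011.

[16] C. Liu, Y. Jiao, J. Wang, and J. Huang. Wasserstein distributionally robust nonparametric regression. arXiv:2505.07967, 2025.

[17] N. Sauldubois. Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345, 2026.

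[18] B. W. Silverman. Spline smoothing: The equivalent variable kernel method. *Annals of Statistics*, 12, 1984.

[19] J. Yang, L. Zhang, N. Chen, R. Gao, and M. Hu. Decision-making with side information: A causal transport robust approach. Preprint.

[20] F. Zhang and J. Wang. Contextual distributionally robust optimization with causal and continuous structure. arXiv:2601.11016, 2026.

[21] L. Zhang, J. Yang, and R. Gao. Optimal robust policy for feature-based newsvendor. *Management Science*, 70, 2024.

# Proofs of Statements

We use the Hoeffding, Bernstein and bounded differences inequalities in their standard forms [7].

## EC.1. Auxiliary Results

*Proof of Lemma 1.* This is a concavification argument, as in [15]. For $\alpha$ in the probability simplex of $\mathbb R^K$, define the continuous function

$$L(\alpha)=\max_{y\in\mathcal X}\min_{w\in\mathcal D}\sum_k\alpha_k\big[\varphi_k(w)-\lambda|y-\widehat x_k|^2\big].$$

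For any rule, the vector $v_k=\psi_f(\widehat x_k,\omega_k)$ satisfies $\alpha\cdot v\ge L(\alpha)$ for all $\alpha$. Conversely, let $v$ satisfy these inequalities. By the minimax theorem, each set $\{w\in\mathcal D:\varphi_k(w)\le v_k+\lambda|y-\widehat x_k|^2\ \forall k\}$ is nonempty. These sets have a closed graph in $y$, so they admit a Borel selection.

Hence $\min J_\lambda$ is the concave envelope of $L$ at the uniform vector, and a supporting hyperplane there attains it. By Carathéodory's theorem it equals $\sum_jt_jL(\alpha^j)$ for a finite mixture with $\sum_jt_j\alpha^j_k=1/K$. Let $y_j$ attain $L(\alpha^j)$ and put $\gamma_{jk}=Kt_j\alpha_k^j$. Then

$$\min J_\lambda\le\frac1K\sum_{j,k}\gamma_{jk}\big[\varphi_k(f(y_j))-\lambda|y_j-\widehat x_k|^2\big]\le J_\lambda(f).$$

For a robust rule both inequalities are equalities, which gives (I) and (II). □

By Assumption 1(II) and Cauchy–Schwarz, the conditional law of $Z$ is Lipschitz in $x$ in total variation. So $\Phi(\cdot,x)-\Phi(\cdot,x')$ is $C|x-x'|$-Lipschitz. By convexity and (III), $\Phi(w,x)-\Phi(f^\star(x),x)$ is comparable to $|w-f^\star(x)|^2$ on $\mathcal D$. These two facts show that $f^\star$ is Lipschitz, and then so is $H$. Since Fisher information is additive, the density $p(x,\omega)=\mu(x)\prod_iq(z_i\mid x)$ satisfies

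$$\int|\nabla_xp(x,\omega)|\,\mathrm d\nu^{\otimes n}\le C/s.\tag{EC.1}$$

**Lemma EC.1 (Oscillation of Subgradients).** *Any two subgradients of $\varphi(\cdot,\omega)$ at points within distance $t$ of $w$ differ by at most*

$$\chi(w,t):=\frac2t\sum_{i=1}^m\big[\varphi(w+2\sqrt m\,te_i)+\varphi(w-2\sqrt m\,te_i)-2\varphi(w)\big].$$

*Given $x$, this is an average of $n$ bounded i.i.d. variables. If $|w-f^\star(x)|\le1/(2C_0)$, then $\mathbb E[\chi(w,t)\mid x]\le Ct$.*

*Proof.* Subtract a supporting affine function at $w$, so that $\varphi\ge0=\varphi(w)$. A subgradient $g$ at a point within $t$ of $w$ satisfies $t|g|\le\max_{|w'-w|\le2t}\varphi(w')$. This ball lies in the convex hull of the points $w\pm2\sqrt m\,te_i$, so $|g|\le\chi/2$. The bound on the mean follows from (III) for small $t$, and from $\chi\le C$ otherwise. □

In particular, the gradients that we use exist almost surely, and $\Sigma$ is Lipschitz.

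**Lemma EC.2 (Two Samples with the Same Law).** *Let $(Y_k,Y_k')$, $k\le J$, be i.i.d. pairs whose two components have the same law. Give each point a measurable label, and suppose that $Y_k$ and $Y'_k$ have different labels with probability at most $\epsilon$. Suppose that changing one argument of $F$ changes it by at most $\beta_0$, and by at most $\beta_1$ if the label is kept. Then w.o.p.*

$$|F(Y)-F(Y')|\lesssim\beta_1\sqrt J+\beta_0\sqrt{1+\epsilon J}.$$

*Proof.* Let $\widetilde F$ be the conditional expectation of $F$ given the labels. It is the same function for both samples, and it has bounded differences $\beta_0$. Conditionally on the labels, the bounded differences inequality gives $|F-\widetilde F|\lesssim\beta_1\sqrt J$ for each sample.

Now condition on the set $S$ of indices whose labels differ, and on the common labels outside $S$. W.o.p. $|S|\lesssim1+\epsilon J$. For $k\in S$, the two labels still have the same conditional law, because the same diagonal part has been removed from two equal marginals. Thus $\widetilde F(Y)$ and $\widetilde F(Y')$ have the same conditional mean, and each is within $\widetilde O(\beta_0\sqrt{|S|})$ of it. □

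## EC.2. Local Estimates

We repeatedly improve a bound $\sup|f-f^\star|\le M$. Fix a deterministic level $M$, and let $\mathcal C$ be the class of measurable rules satisfying this bound. Let $A$ be a sufficiently large fixed power of $\log K$. The factors hidden in $\lesssim$ do not depend on $A$ until we say otherwise. There are two regimes:

- the *coarse* regime, $s\le M\le C_0$;
- the *fine* regime, $AM_*\le M\le sK^{-c_*}$, where $c_*\in(0,\varepsilon/5)$ comes from Lemma EC.5.

**Units.** Put $G=\max(s,M)$ and $U=\sqrt{GM/\lambda}$. We measure covariates in units of $U$, decisions in units of $M$, and costs in units of $GM=\lambda U^2$. The values of $\mu$, $H$ and $\Sigma$ are not rescaled. The multiplier becomes $1$, and $\mathcal C=\{f:|f-f^\star|\le1\}$. Set

$$N=KU^d,\qquad\kappa=M/G,\qquad\iota=U/M,\qquad\eta_0=N^{-1/(d+m+2)}.$$

Now $f^\star$ is $C\iota$-Lipschitz, and $\Phi(w,x)-\Phi(f^\star(x),x)$ is comparable to $\kappa|w-f^\star(x)|^2$. In the coarse regime, $\kappa=1$, $\iota=\lambda^{-1/2}$ and $N\ge(h/a)^d$. In the fine regime,

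$$\kappa\le K^{-c_*},\qquad\iota\le\sqrt\kappa/A,\qquad N=(M/\delta)^{d/2},\qquad N\kappa^{2-d/2}=(M/\sigma)^2\ge1.\tag{EC.2}$$

**Windows and good groups.** For a reference point $x_0$, let $B_r=\{x\in\mathcal X:|x-x_0|\le r\}$, and call $B_{1/\iota}$ its *window*. Write $w_0,\mu_0,H_0,\Sigma_0$ for the values of $f^\star,\mu,H,\Sigma$ at $x_0$. A group is *good* if all subgradients of $\varphi$ at every $w$ have norm at most $(1+\kappa|w-w_0|)\log K$.

For $x$ in the window, apply Hoeffding's inequality to $\xi:=\nabla\varphi(f^\star(x))$ and to $\chi(f^\star(x),t)$ for dyadic $t$. This shows that a group drawn at $x$ is good w.o.p. We may therefore assume that all sampled groups in the window are good, and drop bad groups from expectations at negligible cost.

For $f\in\mathcal C$, $x$ in the window and a good group, we have $|\varphi(f(y))-\varphi(w_0)|\le C(1+\iota^2|y-x|^2)\log K$. Since $\iota\le K^{-c}$, the supremum in (3) only involves $|y-x|\lesssim1$. Consequently

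$$\psi^0_f:=\psi_f-\varphi(w_0)\quad\text{is bounded by }\widetilde O(1)\text{ and is }\widetilde O(1)\text{-Lipschitz in }x.\tag{EC.3}$$

**Averages.** Take a robust rule $f\in\mathcal C$ and the plan of Lemma 1. For an expression $\Xi$ in $x,\omega,y$ and the displacement $u=y-x$, write

$$\langle\Xi\rangle=\frac1N\sum_{j,k}\gamma_{jk}\,\Xi(\widehat x_k,\omega_k,y_j).$$

Functions of one covariate are evaluated at $x$ unless indicated otherwise. All displacements satisfy $|u|\lesssim1$. Let $\mathbf P$ be the measure with density $p$ in the new coordinates. For a fixed function $\Xi(x,\omega)=\widetilde O(1)$, Bernstein's inequality gives w.o.p.

$$|\langle\Xi\rangle-\mathbf P\Xi|\lesssim\sqrt{\mathbf P|\Xi|/N}+1/N.\tag{EC.4}$$

We apply all probabilistic estimates on polynomially fine grids of reference points, radii and times, so they hold simultaneously w.o.p. The events do not depend on the choice of $f$ or of the plan. The heat-kernel inequalities that we use off these grids have $K^C$-Lipschitz terms, so they extend from the grids.

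Finally, define

$$D(x)=\mathbb E[\psi_f(x,\omega)\mid x]-\Phi(f^\star(x),x)\ge0,\qquad \mathcal E(r)=\sup_{x_0}r^{-d}\Big(\int_{B_r}D+\langle\mathbf 1_{B_r}|u|^2\rangle\Big).$$

The expectation is over a fresh group, with $f$ held fixed. For $r'\ge r\ge1$ we have $D\lesssim1$, $\mathcal E(r)\lesssim1$ and, by covering, $\mathcal E(r')\le C\mathcal E(r)$.

**Lemma EC.3 (Uniform Law).** *Let $1\le\ell\le1/\iota$, and let $b(x,\omega)$ be a fixed function with $|b|\le1$ that vanishes unless $x\in B_\ell$ and $\omega$ is good. W.o.p.*

$$|\langle b\,\Xi\rangle-\mathbf P(b\,\Xi)|\lesssim\eta_0\ell^d.$$

*This holds simultaneously for all $\Xi=\psi_f-\varphi(\bar w)$ with $f\in\mathcal C$ and $|\bar w-w_0|\le C$, and for all functions $\Xi(x)$ whose supremum and Lipschitz constant are bounded by a fixed power of $\log K$.*

*Proof.* At a fixed $x$, the function $\psi^0_f(x,\cdot)$ has the form $\sup_{|w-w_0|\le C}\{\varphi(w,\cdot)-\varphi(w_0,\cdot)-\beta(w)\}$, where $\beta$ takes values in $[0,\widetilde O(1)]\cup\{\infty\}$. Round $x$, $w$, $\bar w$ and $\beta$ to precision $\eta_0$. By (EC.3), this gives a uniform $\widetilde O(\eta_0)$-net with log-cardinality $\widetilde O(\ell^d\eta_0^{-d-m})=\widetilde O(N\ell^d\eta_0^2)$. The same bound holds for the Lipschitz functions. Apply Bernstein's inequality and a union bound over the net. □

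**Lemma EC.4 (Energy Inequality).** *Let $A\le r\le1/(4\iota)$. For all $\bar w\in\mathcal D$ with $|\bar w-w_0|\le C$,*

$$\int_{B_r}D+\langle\mathbf 1_{B_r}|u|^2\rangle\lesssim\frac1r\big\langle\mathbf 1_{B_{3r}}|u|\,|f(y)-\bar w|\big\rangle+r^d\big[\eta_0+\kappa(|\bar w-w_0|+\iota r)^2\big].$$

*Proof.* Let $\zeta$ be a $1/r$-Lipschitz cutoff equal to $1$ on $B_r$ and $0$ outside $B_{2r}$. Lemma 1(I) gives $\langle\zeta(y)[\varphi(f(y))-\varphi(\bar w)]\rangle\le0$. Lemma 1(II) gives $\varphi(f(y))=\psi_f+|u|^2$. Hence

$$\big\langle\zeta(x)[\psi_f-\varphi(\bar w)+|u|^2]\big\rangle\lesssim r^{-1}\big\langle\mathbf 1_{B_{3r}}|u|\,|f(y)-\bar w|\big\rangle.$$

By Lemma EC.3, $\langle\zeta[\psi_f-\varphi(\bar w)]\rangle$ is within $\widetilde O(\eta_0r^d)$ of $\int\zeta\,[D+\Phi(f^\star(x),x)-\Phi(\bar w,x)]\,\mu$. The quadratic upper bound on $\Phi$ finishes the proof. □

**Lemma EC.5 (Coarse Step).** *There is $c_*>0$ such that, in the coarse regime, w.o.p. every robust rule in $\mathcal C$ satisfies $|f-f^\star|\le K^{-c_*}$ in the rescaled units.*

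*Proof.* Put $e=f-f^\star$ and $Q(x)=\sup_y\{c|e(y)|^2-2|y-x|^2\}$. For every $y$,

$$D(x)\ge\Phi(f(y),x)-\Phi(f^\star(x),x)-|y-x|^2.$$

Since $\iota$ is small, $0\le Q\le D$ when $c$ is small. The function $Q$ is bounded and Lipschitz, and on $B_{3A}$ we have $|u|\,|f(y)-w_0|\lesssim Q(x)+|u|^2+(\iota A)^2$.

Apply Lemma EC.4 with $r=A$ and $\bar w=w_0$, and apply Lemma EC.3 to $Q$. This gives $\mathcal E(A)\lesssim\mathcal E(A)/A+\eta_0+(\iota A)^2$. The first term on the right can be absorbed, and the others are polynomially small by (4). Finally, $Q\ge c|e(y)|^2/2$ on a ball around $y$ of radius comparable to $|e(y)|$. So $|e(y)|^{d+2}\le CA^d\mathcal E(A)$. □

## EC.3. Proof of Theorem 1

In Steps 1–5 we work in the fine regime, in the rescaled units, with a robust rule $f\in\mathcal C$. Put

$$\eta=\kappa^{1/12}+\eta_0,\qquad\ell_0=A^d,\qquad r_0=A^{d+1},\qquad t_0=\ell_0^2,\qquad t_1=\kappa^{-1}\log^2K.$$

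For $1\le\ell\le2\sqrt{t_1}\log K$, we have

$$\ell^{-1/3}\sqrt{\ell^d/N}+1/N\lesssim\eta^2\ell^{d-2}.\tag{EC.5}$$

Indeed, $\ell^{5/3-d/2}N^{-1/2}$ is at most $N^{-1/2}$ if $d\ge4$, and it is $\widetilde O(\kappa^{1/6})$ by (EC.2) if $d\le3$. Also, $\ell^{2-d}/N$ is at most its square.

**Step 1: The displacement identity.** Let $A\le\ell\le2\sqrt{t_1}\log K$. Let $\zeta$ be supported in $B_\ell$, smooth after even reflection in the faces of $\mathcal X$, and such that $|\nabla^j\zeta|\lesssim\ell^{-j}$ for $j\le3$. Let $\xi_0=\nabla\varphi(w_0)$ on good groups and $\xi_0=0$ on bad ones. We claim that w.o.p.

$$\big|2\langle\xi_0\,(u\cdot\nabla\zeta)\rangle+\mathbf P(\psi_f^0\,\xi_0\,\Delta\zeta)\big|\lesssim\eta\,\ell^{d-2}.\tag{EC.6}$$

Fix a coordinate $i$ and a sign. Set $V(x,\omega)=\pm\eta\,\xi_{0,i}(\omega)\nabla\zeta(x)$ and $\tau=\eta/\ell^2$. Then $|V|\lesssim\tau\ell$, $|\nabla V|\lesssim\tau$, and $V$ is tangent to the faces of $\mathcal X$. Since $\ell\ge A$, the maps $x\mapsto x+tV(x,\omega)$, $0\le t\le1$, are diffeomorphisms of $B_\ell$ with Jacobian close to $1$.

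The *moved sample* replaces each $(x,\omega)$ by $(x+V,\omega)$. Write its one-point density as $(1+\vartheta)p$. We have $(1-\operatorname{div}V(x+V))\det(I+\nabla V(x))=1+\widetilde O(\tau^2)$, and the right side of (EC.1) is $C\kappa\iota$ in the present units. A change of variables therefore gives

$$\mathbf P|\vartheta+\operatorname{div}V|\lesssim\tau^2\ell^d+\iint|p(x+V,\omega)-p(x,\omega)|\lesssim(\tau^2+\tau\ell\kappa\iota)\ell^d\lesssim\eta^2\ell^{d-2}.\tag{EC.7}$$

The *redrawn sample* independently replaces each point, with probability $\vartheta_-(x,\omega)$, by a fresh draw from the density proportional to $\vartheta_+p$. Its one-point density is also $(1+\vartheta)p$. Both operations act only on good groups in $B_\ell$.

For a sample $\mathcal S$, let

$$F(\mathcal S)=\inf_{f'\in\mathcal C}\frac1N\sum_{(x,\omega)\in\mathcal S}\psi^0_{f'}(x,\omega),$$

omitting bad groups in $B_\ell$. Condition on which points lie in $B_\ell$ and on all the other points. W.o.p. there are $\widetilde O(N\ell^d)$ points in $B_\ell$. Label a point by its group and its cell in a grid of side $\ell^{-1/3}$.

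The moved and redrawn versions of a point have different labels with probability $\widetilde O(\ell^{-2/3})$. By (EC.3), Lemma EC.2 applies with $\beta_0\lesssim1/N$ and $\beta_1\lesssim\ell^{-1/3}/N$. Since $|F|\le K^C$, we may also average over the redrawing. With (EC.5), w.o.p.

$$\big|F(\text{moved})-\mathbb E[F(\text{redrawn})\mid\text{data}]\big|\lesssim\eta^2\ell^{d-2}.\tag{EC.8}$$

Against the moved sample, the adversary can still send group $k$ to $y_j$ with weight $\gamma_{jk}$. By Lemma 1(I), $f$ is a best response to this plan. Hence

$$F(\text{moved})\ge\big\langle\varphi(f(y))-\varphi(w_0)-|u-V|^2\big\rangle=\langle\psi^0_f\rangle+2\langle u\cdot V\rangle-\widetilde O(\eta^2\ell^{d-2}).$$

Against the redrawn sample, the decision maker can still use $f$. Hence

$$\mathbb E[F(\text{redrawn})\mid\text{data}]\le\langle\psi_f^0\rangle-\langle\vartheta_-\psi_f^0\rangle+\frac{\langle\vartheta_-\rangle}{\mathbf P\vartheta_+}\,\mathbf P(\vartheta_+\psi_f^0).$$

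Here $\mathbf P\vartheta_+=\mathbf P\vartheta_-\lesssim\tau\ell^d$ and $0\le\vartheta_-\le1$. We make three replacements, each at a cost of $\widetilde O(\eta^2\ell^{d-2})$:

- $\langle\vartheta_-\rangle$ by $\mathbf P\vartheta_-$, using (EC.4) and (EC.5);
- $\vartheta_\pm$ by $(\operatorname{div}V)_\mp$, using (EC.7), and (EC.4) for $|\vartheta_--(\operatorname{div}V)_+|$;
- $\langle(\operatorname{div}V)_+\psi_f^0\rangle$ by its $\mathbf P$-integral, using Lemma EC.3.

The upper bound becomes $\langle\psi_f^0\rangle-\mathbf P(\psi^0_f\operatorname{div}V)+\widetilde O(\eta^2\ell^{d-2})$. Combine the two bounds through (EC.8), use both signs of $V$, and divide by $\eta$. This proves (EC.6).

**Step 2: An equation for the smoothed rule.** In the fine regime $f$ takes interior values. By Lemma 1(I), there are $g_{jk}\in\partial\varphi_k(f(y_j))$ with $\sum_k\gamma_{jk}g_{jk}=0$. Thus $\langle g\,\zeta(y)\rangle=0$.

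On $B_{2\ell}$ we have $|g-\xi_0|\le\chi(w_0,C)$, whose conditional mean is $O(\kappa)$. Taylor's formula for $\zeta$, (EC.4) and (EC.5) give

$$\langle g\,\zeta(x)\rangle=-\langle\xi_0(u\cdot\nabla\zeta)\rangle+\widetilde O\big((\mathcal E(\ell)+\eta)\ell^{d-2}\big).$$

Next, write $\psi_f^0=[\psi_f-\varphi(f(x))]+\xi_0\cdot(f(x)-w_0)+O(\chi(w_0,C))$. The bracket is nonnegative and has conditional mean at most $D(x)$. In the window, $\mathbb E[\xi_0\xi_0^\top\mid x]=\Sigma_0+O(\kappa)$ and $\mu=\mu_0+O(\kappa)$. Therefore

$$\mu(x)\,\mathbb E[\psi_f^0\xi_0\mid x]=\mu_0\Sigma_0(f(x)-w_0)+\widetilde O(D(x)+\kappa).$$

Since $\int\Delta\zeta=0$, (EC.6) now yields

$$\Big|\langle g\,\zeta\rangle-\frac{\mu_0}2\Sigma_0\int f\,\Delta\zeta\Big|\lesssim(\mathcal E(\ell)+\eta)\ell^{d-2}.$$

Let $f_t=\int\Theta_t(\cdot,y)f(y)\,\mathrm dy$, and inside averages abbreviate $\Theta_t=\Theta_t(x_0,\cdot)$. Take $\zeta=t^{d/2}\Theta_t$, with each Gaussian image smoothly cut off at radius $\ell=2\sqrt t\log K$. The cutoff has a negligible effect, so for $t_0\le t\le t_1$,

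$$\big|\mu_0\Sigma_0\,\partial_tf_t(x_0)-\langle g\,\Theta_t\rangle\big|\lesssim(\mathcal E(\ell_0)+\eta)/t.\tag{EC.9}$$

Recall that $\xi=\nabla\varphi(f^\star(x))$ has conditional mean zero. By (EC.4), for $N^{-2/d}\le t\le t_1$,

$$|\langle\xi\,\Theta_t\rangle|\lesssim(Nt^{d/2})^{-1/2},\qquad\langle|g-\xi|\,\Theta_t\rangle\lesssim\kappa+(Nt^{d/2})^{-1}.\tag{EC.10}$$

Integrate (EC.9) from $t_0$ to any $t\le1/\kappa$, using (EC.2) and (EC.10). This gives $\sup|f_t-f_{t_0}|\lesssim\mathcal E(\ell_0)+\eta+(\kappa t)^{1/4}$. Also $|\nabla f_t|\lesssim t^{-1/2}$, because $f$ oscillates by $O(1)$ on each window. Choosing $t=r^{4/3}\kappa^{-1/3}$, we obtain

$$\operatorname{osc}_{B_r}f_{t_0}\lesssim\mathcal E(\ell_0)+\eta+(\kappa r^2)^{1/6},\qquad\ell_0\le r\le\kappa^{-1/2}.\tag{EC.11}$$

**Step 3: The energy is small.** Given $x$, the vector $\xi$ has covariance $\Sigma(x)$ and bounded fourth moments. Hence $\mathbb E(\xi\cdot v)_+\ge c|v|$ for every $v$. Take $v=f(y)-f(x)$. By convexity and Lemma EC.1,

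$$D(x)\ge\mathbb E\big(\varphi(f(y))-\varphi(f(x))\big)_+-|y-x|^2\ge(c-C\kappa)|v|-|y-x|^2.$$

Thus, for a constant $c'>0$ and all $x,y$,

$$c'|f(y)-f(x)|\le D(x)+|y-x|^2.\tag{EC.12}$$

Define, coordinate by coordinate,

$$f^+(x)=\sup_y\{f(y)-2|y-x|^2/c'\},\qquad f^-(x)=\inf_y\{f(y)+2|y-x|^2/c'\}.$$

By (EC.12), $|f^\pm-f|\le CD$, and optimizing sequences satisfy $\limsup|y-x|^2\le D(x)$. The envelopes are therefore Lipschitz, with $|\nabla f^\pm|^2\le CD$ almost everywhere.

Let $\bar w=f_{t_0}(x_0)$ and $W=|f^+-\bar w|+|f^--\bar w|$. Split

$$f^\pm-\bar w=\big(f^\pm-(f^\pm)_{t_0}\big)+(f^\pm-f)_{t_0}+(f_{t_0}-\bar w).$$

Up to negligible terms, the squared $L^2(B_{3r_0})$ norms of the first two parts are $\widetilde O(\ell_0^2\int_{B_{4r_0}}D)$. The third part is controlled by (EC.11). Since $\mathcal E(\ell_0)^2\lesssim\mathcal E(\ell_0)\le A^d\mathcal E(r_0)$, we get

$$r_0^{-d}\int_{B_{3r_0}}W^2\lesssim\ell_0^2\,\mathcal E(r_0)+\eta.\tag{EC.13}$$

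By Lemma EC.3, the same bound holds for $r_0^{-d}\langle\mathbf 1_{B_{3r_0}}W^2\rangle$. Moreover, $|f(y)-\bar w|\le W(x)+C|u|^2$. Lemma EC.4 and Cauchy–Schwarz now give

$$\mathcal E(r_0)\lesssim\frac{\mathcal E(r_0)^{1/2}\big(\ell_0^2\mathcal E(r_0)+\eta\big)^{1/2}+\mathcal E(r_0)}{r_0}+\eta\lesssim\frac{\mathcal E(r_0)}A+\eta.$$

Hence $\mathcal E(r_0)\lesssim\eta$. This is the last requirement on $A$, and from now on $\lesssim$ may hide powers of $A$. In particular, $\mathcal E(\ell_0)\lesssim\eta$.

Put $\eta_1=\eta^{1/(d+2)}$. Since $W$ is $\widetilde O(1)$-Lipschitz, (EC.13) implies $W\lesssim\eta_1$ on $B_{r_0}$. As $|f-\bar w|\le W$, we conclude with (EC.11) that

$$\sup|f-f_{t_0}|\lesssim\eta_1,\qquad\operatorname{osc}_{B_r}f\lesssim\eta_1+(\kappa r^2)^{1/6}\quad(\ell_0\le r\le\kappa^{-1/2}).\tag{EC.14}$$

**Step 4: Linearizing the subgradients.** We claim that for $t_0\le t\le t_1$,

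$$\langle(g-\xi)\Theta_t\rangle=\kappa\mu_0H_0\big(f_t(x_0)-f^\star_t(x_0)\big)+\widetilde O\big(\eta_1(\kappa+1/t)\big).\tag{EC.15}$$

Let $r=\kappa^{1/(4d)-1/2}$. If $t\le r^2$, then $\kappa\le\eta_1/t$, and the claim follows from (EC.10) and (EC.5).

If $t>r^2$, partition $\mathcal X$ into cubes $Q$ of side comparable to $r$. Only $\widetilde O(t^{d/2}/r^d)$ of them matter. Fix an $\eta_1$-net of $\{|w-w_0|\le C\}$. By (EC.14), each relevant cube has a net point $w_Q$ within a deterministic distance $\eta_2\lesssim\eta_1$ of $f(x)$ and $f(y)$, for all $x\in Q$ and their destinations $y$. So $|g-\nabla\varphi(w_Q)|\le\chi(w_Q,\eta_2)$ on $Q$.

For every cube and every net point $w$, apply (EC.4) to the functions

$$t^{d/2}\Theta_t\mathbf 1_Q\,(\nabla\varphi(w)-\xi),\qquad t^{d/2}\Theta_t\mathbf 1_Q\,\chi(w,\eta_2).$$

Each has absolute $\mathbf P$-integral $\widetilde O(\kappa r^d)$. By (EC.2), $Nr^d\ge\kappa^{-7/4}$. The total sampling error in (EC.15) is therefore

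$$\widetilde O\Big(\sqrt{\kappa/(Nr^d)}+1/(Nr^d)\Big)=\widetilde O(\kappa^{11/8}).$$

The conditional means are $\nabla_w\Phi(w,x)=\kappa H_0(w-f^\star(x))+O(\kappa^2)$ and $\mathbb E\chi(w,\eta_2)\lesssim\kappa\eta_1$. Summing over the cubes proves (EC.15).

**Step 5: Solving the equation.** Put

$$v(t)=f_t(x_0)-w_0,\qquad b(t)=\kappa H_0(f_t^\star(x_0)-w_0)-\mu_0^{-1}\langle\xi\,\Theta_t\rangle.$$

By (EC.9) and (EC.15),

$$\Sigma_0v'(t)=\kappa H_0v(t)-b(t)+\widetilde O\big(\eta_1(\kappa+1/t)\big).$$

Let $E(t)=e^{-\kappa t\Sigma_0^{-1}H_0}$, which has norm at most $Ce^{-c\kappa t}$. Multiply by $E(t)\Sigma_0^{-1}$ and integrate over $[t_0,t_1]$. The boundary term at $t_1$ is negligible, so

$$v(t_0)=\int_{t_0}^{t_1}E(t)\Sigma_0^{-1}b(t)\,\mathrm dt+\widetilde O(\eta_1).$$

In the present units, (5) reads $\bar f(x_0)-w_0=\int_{N^{-2/d}}^\infty E(t)\Sigma_0^{-1}b(t)\,\mathrm dt$. The range $t>t_1$ is negligible. By (EC.10), the range $t<t_0$ contributes $\widetilde O(\kappa+N^{-1/2}+N^{-2/d})$. With (EC.14), we obtain $\sup|f-\bar f|\lesssim\eta_1$. In the original units, for some $\theta=\theta(d,m)>0$,

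$$\sup|f-\bar f|\lesssim M\,(M/s+\delta/M)^\theta.\tag{EC.16}$$

**Step 6: Iteration.** We return to the original units. The integral term of (5) is $O(h)$, since $f^\star$ is Lipschitz. By the first bound in (EC.10), the sum in (5) is

$$\widetilde O\Big(h^{-2}\int_{a^2}^\infty e^{-ct/h^2}s\,(a^2/t)^{d/4}\,\mathrm dt\Big)=\widetilde O(\sigma+\delta).$$

Thus $\sup|\bar f-f^\star|\lesssim M_*$.

Every rule satisfies $\sup|f-f^\star|\le C_0$. Finitely many applications of Lemma EC.5, the last at $M=s$, reduce this bound to $sK^{-c_*}$ for all robust rules. Note that $M_*\le3sK^{-\varepsilon/4}$ by (4).

Choose $C_1$ large. While $M\ge M_*\log^{C_1}K$, the bound on $\bar f$ and (EC.16) improve the level from $M$ to $M/2$. After $O(\log K)$ halvings, $M$ is comparable to $M_*\log^{C_1}K$, and (EC.16) is the asserted bound. If $d\le3$, then $\delta/\sigma\le(a/h)^{1/2}\le K^{-\varepsilon/4}$, which gives the last assertion. □

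## EC.4. Proofs for Section 4

*Proof of Theorem 2.* The hypothesis says that $h=O(\sigma)$, so Theorem 1 gives $\sup|\widehat f-\bar f|=o(\sigma)$ w.o.p. The integral term of (5) is $O(h)$ uniformly. By symmetry of the Gaussian, it is $o(h)$ at interior points where $f^\star$ is differentiable. By Rademacher's theorem and dominated convergence, it is also $o(h)$ in $L^2$. It remains to study

$$S(x)=-\frac1{K\mu(x)}\sum_k\mathcal K(x,\widehat x_k)\xi_k.$$

Its summands are i.i.d. and centered, and

$$\sigma^{-2}\operatorname{Cov}(S(x),S(x'))=\frac{h^d}{\mu(x)\mu(x')}\int\mathcal K(x,y)\Sigma(y)\mathcal K(x',y)\mu(y)\,\mathrm dy.$$

For interior $x$ and $x'$,

$$h^d\int\Theta_{h^2t}(x,y)\Theta_{h^2t'}(x',y)\mu(y)\Sigma(y)\,\mathrm dy\ \to\ \mathbf 1_{\{x=x'\}}\frac{\mu(x)\Sigma(x)}{(2\pi(t+t'))^{d/2}}.$$

The left side has norm at most $C(1+(t+t')^{-d/2})$. This is integrable against $e^{-c(t+t')}$ because $d\le3$. We also have $e^{-t\Sigma^{-1}H}\Sigma^{-1}=\Sigma^{-1/2}e^{-t\Lambda}\Sigma^{-1/2}$ and

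$$\int_0^\infty\!\!\int_0^\infty\frac{e^{-(t+t')\Lambda}}{(2\pi(t+t'))^{d/2}}\,\mathrm dt\,\mathrm dt'=c_d\,\Lambda^{d/2-2}.$$

So the normalized covariances are uniformly bounded and converge to those stated in (I).

Next, $\sup|\mathcal K|\lesssim h^{-d}(h/a)^{(d-2)_+}$, and hence $s\sup|\mathcal K|/K\lesssim\sigma(a/h)^{1/2}$. Since $\mathbb E[|\xi_k|^4\mid\widehat x_k]\le Cs^4$, Lyapunov's condition holds. This proves (I), jointly at finitely many points.

For (II), Taylor's formula gives $\mathcal R(\widehat f)=(\frac12+o_{\mathbb P}(1))\int\mu\,(\widehat f-f^\star)^\top H(\widehat f-f^\star)$. It therefore suffices to find the limit of $\int Q_K$, where $Q_K=\mu S^\top HS/(2\sigma^2)$. Let $Q(x)$ have the limit law of $Q_K(x)$.

For fixed $R$, asymptotic independence at pairs of points gives $\int\min(Q_K,R)\to\int\mathbb E\min(Q,R)$ in $L^2$. Convergence of the covariances then gives $\mathbb E\int(Q_K-R)_+\to\int\mathbb E(Q-R)_+$, which vanishes as $R\to\infty$. Hence $\int Q_K\to\int\mathbb EQ=\frac{c_d}2\int\operatorname{tr}\Lambda^{d/2-1}$ in probability. For $d=2$, we have $c_2=1/(2\pi)$ and $nKh^2=K/\lambda$. □

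*Proof of Proposition 1.* We have $\lambda a^2=s\delta$. The hypothesis gives $\delta/a\ge c(h/a)^{d/2-1}$, which is polynomially large. W.o.p. every ball of radius $a$ contains $\widetilde O(1)$ covariates, and all subgradients of $\varphi_k$ at $w$ are $\widetilde O(s+|w-f^\star(\widehat x_k)|)$. Put $J^\star=K^{-1}\sum_k\varphi_k(f^\star(\widehat x_k))$, and let $A$ be a large power of $\log K$.

Let $I$ consist of the indices $k$ such that no other covariate lies within $2a$ of $\widehat x_k$, $|\xi_k|\ge cs$, and $\chi(f^\star(\widehat x_k),\delta)\le cs/2$ for group $k$. Each index belongs to $I$ with probability bounded below. Changing one observation changes $|I|$ by at most $C$, so $|I|\ge cK$ w.o.p.

Define $f'=f^\star-(\delta/A)\,\xi_k/|\xi_k|$ on the ball of radius $a$ around $\widehat x_k$ for each $k\in I$, and $f'=f^\star$ elsewhere. The quantity $\varphi_k(f'(y))-\varphi_k(f^\star(\widehat x_k))-\lambda|y-\widehat x_k|^2$ is at most:

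- $-s\delta/2$, if $|y-\widehat x_k|\ge a$;
- $-cs\delta/(2A)+\widetilde O(sa)$, if $|y-\widehat x_k|<a$ and $k\in I$;
- $\widetilde O(sa)$, otherwise.

Hence $\min J_\lambda\le J^\star-cs\delta/A$.

For any rule $f$, bound each supremum in (3) from below by the average over $|y-\widehat x_k|\le a/A$. By convexity,

$$J_\lambda(f)\ge J^\star-s\delta/A^2-\widetilde O\big(sA^d\|f-f^\star\|_{L^1}+sa\big).$$

For a robust rule, the two bounds force $\delta\lesssim\|f-f^\star\|_{L^1}$. Finally, $\mathcal R(f)\ge c\|f-f^\star\|_{L^1}^2$. □
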